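\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Lh}{\widehat L}
\newcommand{\rt}{\tilde\rho}

\title{Bayesian Averaging Shrinks the Gap\\ in Marginal Likelihood Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the negative log-likelihood is sub-gamma with parameters $s^2$ and $c<1$, the risk of a draw from the Bayesian posterior is bounded by the normalized negative log marginal likelihood plus a gap $\gamma=s^2/(2(1-c))$. We prove that the expected risk of the posterior predictive distribution satisfies this bound with a strictly smaller gap, for every prior and under arbitrary misspecification. We determine the optimal gap in two regimes. It is $(1+O(s+c))\,\gamma/4$ for small $s$ and $c$, and it tends to $W((e^\gamma-1)/e)$ as $c\to1$ with $\gamma$ fixed, where $W$ is Lambert's function. For losses with a small range $B$, the gap $B^2/8$ becomes $(1+O(B))B^2/32$, which is also optimal. No bound that passes through the Gibbs risk can give these results.
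\end{abstract}

\section{Introduction}

Germain, Bach, Lacoste and Lacoste-Julien~\cite{germain} showed that the marginal likelihood controls the risk of the Bayesian posterior. For sub-gamma losses, their bound contains an additive gap $\gamma=s^2/(2(1-c))$ that does not decrease with the sample size. Later work obtained tighter guarantees by tuning a temperature parameter~\cite{casado,hellstrom,rodriguez,shalaeva}, but the resulting bounds are no longer functions of the marginal likelihood. All of these results concern the \emph{Gibbs risk}, which is the average risk of one parameter drawn from the posterior. A Bayesian predicts with the \emph{posterior predictive distribution}, which averages the likelihood over the posterior. The usual way to bound its risk by the marginal likelihood is to apply Jensen's inequality~\cite{mattei}, which gives averaging no credit. Lotfi et al.~\cite{lotfi} point out this mismatch between the predictor that is analyzed and the one that is used.\footnote{Appendix~\ref{app:related} reviews the closest results and the origin of the ideas used here.}

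This paper asks by how much the expected risk of the posterior predictive distribution can exceed the normalized negative log marginal likelihood. We prove an inequality in which the fluctuations of the loss are contracted, by a factor of up to two, before they enter the bound (Section~\ref{sec:general}). For every $s>0$ and $c<1$, we obtain a gap strictly below $\gamma$. For small fluctuations, the gap is divided by four and the deviation term of the temperature-tuned bounds is divided by two (Section~\ref{sec:bounds}). We then compare model averaging with model selection (Section~\ref{sec:selection}) and prove matching lower bounds (Section~\ref{sec:rem}). Our bounds differ from that of~\cite{germain} in two respects: they concern the predictive distribution, and they hold in expectation. Section~\ref{sec:rem} shows that both changes are needed to improve on $\gamma$.

\section{PAC-Bayesian Bounds and the Marginal Likelihood}

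The examples $z_i=(x_i,y_i)$ are i.i.d.\ from an arbitrary distribution $\mathcal D$. A model consists of conditional densities $p(y|x,\theta)$, $\theta\in\Theta$, and a prior $\pi$. We write $\rho[f]=\int f\,d\rho$, and we use $\E_z$ for the expectation over a fresh example. The loss, risk and empirical risk are
\[
\ell(\theta,z)=-\ln p(y|x,\theta),\qquad L(\theta)=\E_z\,\ell(\theta,z),\qquad \Lh_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i).
\]
The marginal likelihood, its normalized negative logarithm, and the posterior are
\[
Z_n=\pi\big[e^{-n\Lh_n}\big],\qquad F_n=-\tfrac1n\ln Z_n,\qquad d\rho_n=Z_n^{-1}e^{-n\Lh_n}\,d\pi .
\]
Thus $F_n=\rho_n[\Lh_n]+\frac1n\KL(\rho_n\|\pi)$. The Gibbs risk is $\rho_n[L]$, and the \emph{predictive risk} is
\[
R_n=\E_z\Big[-\ln\int p(y|x,\theta)\,d\rho_n(\theta)\Big]\ \le\ \rho_n[L].
\]

Let $V_\theta=L(\theta)-\ell(\theta,z)$, $\psi_\theta(\lambda)=\ln\E_z e^{\lambda V_\theta}$ and $\psi=\sup_\theta\psi_\theta$. Throughout, $\ell$ is real-valued, jointly measurable, and integrable in $z$ for each $\theta$. We assume that $\psi(\lambda_0)<\infty$ for some $\lambda_0>1$, and that each $\ln Z_n$ is integrable. The last condition follows from the others if $L$ is bounded below.

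The loss is \emph{$(s,c)$-sub-gamma}, for $s>0$ and $0\le c<1$, if
\begin{equation}\label{eq:subgamma}
\psi(\lambda)\le\frac{\lambda^2s^2}{2(1-c\lambda)}\quad\text{for }0<\lambda<\frac1c .
\qquad\text{We then set}\quad \gamma=\frac{s^2}{2(1-c)} .
\end{equation}
This is a condition on one tail only. It implies $\E_zV_\theta^2\le s^2$, by Fatou's lemma applied to $(e^{\lambda V_\theta}-1-\lambda V_\theta)/\lambda^2$ as $\lambda\downarrow0$.

\begin{thm}[Germain et al.~\cite{germain}]\label{thm:germain}
If the loss is $(s,c)$-sub-gamma,\footnote{As in~\cite{casado}, the condition is imposed for each $\theta$. In~\cite{germain} it is stated after averaging over the prior, but the proof factorizes a moment generating function over the examples, which is valid for fixed $\theta$. Section~\ref{sec:rem} shows that the averaged condition does not suffice.} then for every $\delta\in(0,1]$, with probability at least $1-\delta$,
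\[
\rho_n[L]\ \le\ F_n+\gamma+\tfrac1n\ln\tfrac1\delta .
\]
\end{thm}

The counterpart in expectation is the case $\lambda=1$ of the standard inequality (see~\cite{catoni,zhang})
\begin{equation}\label{eq:classical}
\E R_n\ \le\ \E\rho_n[L]\ \le\ \E F_n+\Big(\frac1\lambda-1\Big)\frac{\E\,\KL(\rho_n\|\pi)}{n}+\frac{\psi(\lambda)}\lambda .
\end{equation}
The PAC-Bayes-Chernoff bounds~\cite{casado,rodriguez} are high-probability versions of~\eqref{eq:classical} with $\lambda$ optimized. Only $\lambda=1$ gives a function of the marginal likelihood alone.

The predictive density of $y_{n+1}$ given $x_{n+1}$ is $Z_{n+1}/Z_n$. Hence
\begin{equation}\label{eq:chain}
\E R_n=\E\ln Z_n-\E\ln Z_{n+1}=(n+1)\E F_{n+1}-n\E F_n ,
\end{equation}
and, for any constant $G$,
\begin{equation}\label{eq:gap}
\E R_n\le\E F_{n+1}+G\quad\Longleftrightarrow\quad \E R_n\le\E F_n+\big(1+\tfrac1n\big)G .
\end{equation}
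We call \emph{optimal gap}, and denote by $G(s,c)$, the smallest constant for which~\eqref{eq:gap} holds for all $n\ge1$ and all models, priors and data distributions with an $(s,c)$-sub-gamma loss.

\section{From the Gibbs Risk to the Predictive Risk}\label{sec:general}

We will subtract a function $\phi$ from the centered loss before applying the change of measure inequality. The following definition specifies which functions may be subtracted.

\begin{defn}\label{def:adm}
Let $m:\Theta\to\Rbb$ be measurable with $m-L$ bounded, and put $v(\theta,z)=m(\theta)-\ell(\theta,z)$. Let $\phi(\theta,z)$ and $\zeta(\theta,z)$ be measurable, with $(|\phi|+|\zeta|)/(1+|v|)$ bounded. The triple $(m,\phi,\zeta)$ is \emph{admissible} if the following two conditions hold.
\begin{itemize}
\item[(A)] There is a function $\mu:\Rbb\to\Rbb$ such that, for all $\theta$, $z$ and $w\in\Rbb$,
\[
d-(e^d-1)\big(\mu(w)-\phi(\theta,z)\big)\le\zeta(\theta,z),\qquad\text{where } d=v(\theta,z)-w .
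\]
\item[(B)] $\E_z[v-\phi-\zeta]=0$ for all $\theta$.
\end{itemize}
We then write $U=v-\phi$ and $\Psi(\lambda)=\sup_\theta\ln\E_z e^{\lambda U}$.
\end{defn}

The triple $(L,0,0)$ is admissible, with $\mu=1$, and gives $\Psi=\psi$. Section~\ref{sec:bounds} constructs better ones. Below, $D_\alpha(\rho\|\pi)=\frac1{\alpha-1}\ln\rho[(d\rho/d\pi)^{\alpha-1}]$ is the R\'enyi divergence.

\begin{thm}\label{thm:general}
For every admissible triple and every $n\ge1$, with $N=n+1$,
\begin{equation}\label{eq:main}
\E R_n\ \le\ \E F_N+\Psi(1).
\end{equation}
Moreover, for $1/N<\lambda<1$ and $\alpha=1+\frac{1-\lambda}{\lambda N-1}$,
\begin{equation}\label{eq:mainlambda}
\E R_n\ \le\ \E F_N+\Big(\frac1\lambda-1\Big)\frac{\E D_\alpha(\rho_N\|\pi)}{N}+\frac{\Psi(\lambda)}\lambda .
\end{equation}
\end{thm}

\begin{proof}
Appendix~\ref{app:integrability} shows that we may assume $L$ bounded, and that the terms below are then integrable. A subscript $i$ on $\ell,v,\phi,\zeta,U$ means evaluation at $z_i$. Define
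\[
w=\ln\rho_n[e^{v_N}],\qquad d\rt=e^{v_N-w}\,d\rho_n,\qquad K=\KL(\rt\|\rho_N).
\]
The distribution $\rt$ is proportional to $e^{m-N\Lh_N}\pi$. It is therefore \emph{a symmetric function of all $N$ examples}.

Since $d\rt/d\rho_N=e^{m-w}Z_N/Z_n$, we have $\ln(Z_n/Z_N)=\rt[m]-w-K$. Integrate (A), at $z=z_N$ and this value of $w$, with respect to $\rho_n$. The term containing $\mu(w)$ vanishes because $\rho_n[e^{v_N-w}]=1$, which leaves
\[
-w\ \le\ -\rt[\phi_N]-\rho_n[v_N-\phi_N-\zeta_N].
\]
Using $m-\phi_N=\ell_N+U_N$, we obtain
\[
\ln(Z_n/Z_N)\ \le\ \rt[\ell_N+U_N]-K-\rho_n[v_N-\phi_N-\zeta_N].
\]
The last term has mean zero by (B), as $z_N$ is independent of $\rho_n$. By the symmetry of $\rt$, the expectation of $\rt[\ell_i+U_i]$ does not depend on $i$. With~\eqref{eq:chain}, this gives
\begin{equation}\label{eq:sym}
\E R_n\ \le\ \E\Big\{\rt[\Lh_N]+\frac1N\sum_{i=1}^N\rt[U_i]-K\Big\}.
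\end{equation}

The Donsker--Varadhan inequality $\rho[f]\le\KL(\rho\|\nu)+\ln\nu[e^f]$, followed by Jensen's inequality and independence, yields
\[
\lambda\,\E\sum_{i=1}^N\rt[U_i]\ \le\ \E\,\KL(\rt\|\pi)+N\Psi(\lambda).
\]
Let $\iota=\ln(d\rho_N/d\pi)$. Then $\KL(\rt\|\pi)=K+\rt[\iota]$ and $\Lh_N=F_N-\iota/N$. With $\kappa=1-\frac1{\lambda N}>0$, inequality~\eqref{eq:sym} becomes
\[
\E R_n\ \le\ \E F_N+\E\Big\{\Big(\frac1\lambda-1\Big)\frac{\rt[\iota]}N-\kappa K\Big\}+\frac{\Psi(\lambda)}\lambda .
\]
For $\lambda=1$, the expression in braces is nonpositive. For $\lambda<1$, we have $(1/\lambda-1)/N=\kappa(\alpha-1)$. The expression then equals $\kappa\{(\alpha-1)\rt[\iota]-K\}$, which is at most $\kappa(\alpha-1)D_\alpha(\rho_N\|\pi)$ by the Donsker--Varadhan inequality with $\nu=\rho_N$.
\end{proof}

Inequality~\eqref{eq:mainlambda} has the form of~\eqref{eq:classical}, with $\Psi$ in place of $\psi$. The price is one more example and a divergence of order $1+O(1/(\lambda n))$ in place of $\KL$. For every $\lambda$, the predictor is the ordinary, untempered Bayesian one.

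\section{Predictive Bounds for Bounded and Unbounded Losses}\label{sec:bounds}

Let $\xi(d)=\frac d2\coth\frac d2-1$, with $\xi(0)=0$. This function is even and convex, and satisfies $0\le\xi(d)\le d^2/12$, $|\xi'|<\frac12$ and
\begin{equation}\label{eq:xi}
d=(e^d-1)\big(1-\tfrac d2+\xi(d)\big).
\end{equation}
For $p\in(0,1)$, define
\[
\chi_p(t)=\begin{cases}p\,\xi(t/p)&\text{if }t\ge0,\\ -(1-p)\,\xi\big(t/(1-p)\big)&\text{if }t<0.\end{cases}
\]
Then $0\le\chi_p'<\frac12$, and
\begin{equation}\label{eq:increment}
\chi_p(v)-\chi_p(w)\ge\xi(v-w)\qquad\text{whenever }v\ge w .
\end{equation}
Indeed, for $w\le0\le v$ this is the convexity of $\xi$. If $v$ and $w$ have the same sign, it follows from the superadditivity of $\xi$ on $[0,\infty)$ and from $q\,\xi(d/q)\ge\xi(d)$ for $q\in(0,1)$.

With $\mu(w)=1+\frac w2-\chi_p(w)$ and $\phi=\frac v2-k$, identity~\eqref{eq:xi} shows that the left side of (A) equals
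\begin{equation}\label{eq:lhs}
(e^d-1)\big(\xi(d)+\chi_p(w)-k\big).
\end{equation}

\paragraph{Contracted losses.}
Let
\[
h(v)=\tfrac v2+\chi_{1/2}(v)=\tfrac v2+\tfrac12\operatorname{sign}(v)\,(v\coth v-1).
\]
The function $h$ is odd and convex on $[0,\infty)$. It satisfies $\frac12\le h'<1$ and $|h(v)-\frac v2|\le v^2/6$.

\begin{cor}\label{cor:contraction}
Let $m(\theta)$ be the unique solution of $\E_z\,h(m(\theta)-\ell(\theta,z))=0$. Theorem~\ref{thm:general} holds with $U=h(m-\ell)$. For every $\theta$ and $\lambda\in(0,1]$,
\[
\ln\E_z e^{\lambda U}\le\psi_\theta(\lambda),
\]
and the inequality is strict unless $\ell(\theta,z)$ is almost surely constant.
\end{cor}

\begin{proof}
As $h'\ge\frac12$, the solution exists, is unique and measurable, and satisfies $|m-L|\le2\E_z|V_\theta|$. This is bounded in $\theta$, since $\E_z|V_\theta|=2\E_z(V_\theta)_+\le2e^{\psi(1)}$.

Take $p=\frac12$, $k=\chi_{1/2}(v)$ and $\zeta=0$. If $d>0$, the second factor of~\eqref{eq:lhs} is nonpositive by~\eqref{eq:increment}. If $d<0$, it is nonnegative because $\chi_{1/2}$ is increasing. Thus (A) holds, and (B) is the definition of $m$.

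The variable $Y=V_\theta-U$ is bounded and centered. Both $Y$ and $U$ are strictly increasing functions of $V_\theta$. By Chebyshev's association inequality,
\[
\E_ze^{\lambda V_\theta}\ \ge\ \E_z\big[e^{\lambda U}(1+\lambda Y)\big]\ \ge\ \E_ze^{\lambda U}.
\]
The first inequality is strict unless $Y=0$ almost surely.
\end{proof}

\paragraph{Bounded losses.}
For a loss with range $B$, Hoeffding's lemma gives the gap $B^2/8$ in~\eqref{eq:classical}. We can replace $B$ by $h(B)<B$.

\begin{cor}\label{cor:bounded}
If $\ell$ takes values in $[a,a+B]$, then Theorem~\ref{thm:general} holds with $\Psi(\lambda)\le\lambda^2h(B)^2/8$. In particular,
\[
\E R_n\ \le\ \E F_{n+1}+\frac{h(B)^2}8\ \le\ \E F_{n+1}+\frac{B^2}{32}\Big(1+\frac B3\Big)^2 .
\]
\end{cor}

\begin{proof}
In Corollary~\ref{cor:contraction}, $m(\theta)\in[a,a+B]$. So $U$ is centered and lies in an interval of length $h(m-a)+h(a+B-m)$. This is at most $h(B)$, by superadditivity. Apply Hoeffding's lemma.
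\end{proof}

\paragraph{Sub-gamma losses.}
Our main result concerns the setting of Theorem~\ref{thm:germain}. Lambert's function is defined by $W(x)e^{W(x)}=x$ for $x\ge0$. From here on, $C$ denotes an absolute constant whose value may change between occurrences.

\begin{thm}\label{thm:gap}
Let $s>0$, $0\le c<1$ and $\gamma=s^2/(2(1-c))$. The optimal gap satisfies:
\begin{itemize}
\item[(a)] $\dfrac\gamma4\ \le\ G(s,c)\ \le\ \dfrac\gamma4\,\big(1+C(s+c)\big)$.
\item[(b)] $G(s,c)\le W\Big(\dfrac{e^\gamma-1}e\Big)+\dfrac{s^2}8$, and $G(s,c)\to W\Big(\dfrac{e^\gamma-1}e\Big)$ as $c\to1$ with $\gamma$ fixed.
\item[(c)] $G(s,c)\le\gamma-\dfrac16\Big(\dfrac\gamma{3+\gamma}\Big)^2<\gamma$.
\end{itemize}
\end{thm}

For instance, with $s^2=0.28$ and $c=0.005$, part (b) lowers the gap from $\gamma\approx0.141$ to less than $0.088$.

\begin{proof}
The lower bounds are proved in Section~\ref{sec:rem}. The upper bound in (a) uses an asymmetric version of $h$, because~\eqref{eq:subgamma} controls large losses only through their variance. It is proved in Appendix~\ref{app:quarter}. Here we prove the upper bounds in (b) and (c). We write $V=V_\theta$.

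Let $u>0$ be a function of $V$ with $(u+|\ln u|)/(1+|V|)$ bounded. Set
\[
m=L-\E_z\ln u,\qquad\phi=1-u,\qquad\zeta=u-1-\ln u,\qquad\mu=1 .
\]
Condition (A) reads $\ln(ue^d)\le ue^d-1$, and (B) holds by the choice of $m$. Theorem~\ref{thm:general} therefore applies with
\begin{equation}\label{eq:u}
\Psi(1)=\sup_\theta\big\{-\E_z\ln u+\ln\E_ze^{V+u-1}\big\}.
\end{equation}

\emph{Part (b).} Let $S(t)=\ln(1+e^t)$ and $r=(1-e^{-S})/S=\int_0^1e^{-xS}dx$. By convexity of the integrand, $e^{-S}\le r\le(1+e^{-S})/2$. Differentiating twice gives
\begin{equation}\label{eq:softplus}
0\ \le\ (-\ln S)''=r(r-e^{-S})\ \le\ r(1-r)\ \le\ \tfrac14 .
\end{equation}
Put $\omega=W((e^\gamma-1)/e)$ and $u=\ln\big(1+(e^{1+\omega}-1)e^{-V}\big)$. Taylor's formula at $V=0$ and~\eqref{eq:softplus} give $-\E_z\ln u\le-\ln(1+\omega)+s^2/8$. Moreover,
\[
\E_ze^{V+u-1}=\frac{\E_ze^V-1}e+e^\omega\ \le\ \omega e^\omega+e^\omega .
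\]
Substituting in~\eqref{eq:u} gives $\Psi(1)\le\omega+s^2/8$.

\emph{Part (c).} Let $P=\Pr(V<\gamma)$, $Q=\E_z[e^{V-\gamma}\mathbf 1_{V<\gamma}]$ and $X=(\gamma-V)_+$. We have $\E_zX\ge\gamma$ and $\E_zX^2\le\gamma^2+s^2\le\gamma^2+2\gamma$. By the Cauchy--Schwarz inequality,
\[
P-Q=\E_z[1-e^{-X}]\ \ge\ \E_z\frac X{1+X}\ \ge\ \frac{(\E_zX)^2}{\E_zX+\E_zX^2}\ \ge\ \frac\gamma{3+\gamma}=:\Delta .
\]
Take $u=1+t\mathbf 1_{V<\gamma}$ with $t=\Delta/3$. The expression in braces in~\eqref{eq:u} is at most
\[
-P\ln(1+t)+\gamma+\ln\big(1+(e^t-1)Q\big)\ \le\ \gamma-t\Delta+\tfrac32t^2=\gamma-\Delta^2/6 .\qedhere
\]
\end{proof}

\paragraph{Tuning the parameter.}
The improvement persists in the regime where tuned bounds are better than the marginal likelihood bound. We illustrate this with a finite model, where all terms are explicit.

\begin{cor}\label{cor:tuned}
Suppose that both $V_\theta$ and $-V_\theta$ satisfy~\eqref{eq:subgamma}, with $s+c\le\frac14$. Then Corollary~\ref{cor:contraction} gives $\Psi(\lambda)\le\lambda^2\sigma^2/2$ for all $\lambda\in(0,1]$, where $\sigma=\frac s2(1+C(s+c))$. If, in addition, $\pi$ is uniform on $M$ parameters and $\sigma^2/(2N)<\ln M\le N\sigma^2/2$, where $N=n+1$, then
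\[
\E R_n\ \le\ \E\min_\theta\Lh_N(\theta)+\sigma\sqrt{\frac{2\ln M}N}.
\]
\end{cor}

\begin{proof}
The bound on $\Psi$ is proved in Appendix~\ref{app:moment}. In Theorem~\ref{thm:general}, use $D_\alpha(\rho_N\|\pi)\le\ln M$ and $F_N\le\min_\theta\Lh_N+\frac1N\ln M$, and take $\lambda=\sqrt{2\ln M/(N\sigma^2)}$.
\end{proof}

The same computation starting from~\eqref{eq:classical} has $s$ in place of $\sigma\approx s/2$.

\paragraph{Squared loss.}
Consider the likelihood $p(y|x,\theta)=\mathcal N(y\,|\,\theta\cdot x,\tau^2)$, with $(x,y)$ centered and jointly Gaussian. Suppose that $\E_z(y-\theta\cdot x)^2\le\nu\tau^2$ for all $\theta\in\Theta$. Then $V_\theta=a_\theta(1-g^2)$, where $g$ is standard normal and $0\le a_\theta\le\nu/2$. Hence
\[
\psi_\theta(\lambda)=\lambda a_\theta-\tfrac12\ln(1+2\lambda a_\theta)\le\lambda^2\nu^2/4 .
\]
Theorem~\ref{thm:germain} has gap $\nu^2/4$. Theorem~\ref{thm:gap} gives $(1+C\nu)\nu^2/16$, in any dimension and for any prior on $\Theta$.

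\section{Analysis of Model Averaging}\label{sec:selection}

Consider $J$ models, with priors $\pi_j$ and normalized negative log marginal likelihoods $F_{n,j}$. Bayesian model averaging uses the prior $\frac1J\sum_j\pi_j$, for which $F_n\le\min_jF_{n,j}+\frac1n\ln J$. Inequality~\eqref{eq:gap} then gives the following.

\begin{cor}\label{cor:averaging}
If the loss is $(s,c)$-sub-gamma in every model, the predictive risk of Bayesian model averaging satisfies
\[
\E R_n\ \le\ \E\min_jF_{n,j}+\frac{\ln J}n+\Big(1+\frac1n\Big)G(s,c).
\]
\end{cor}

The bounds in~\cite{germain} for averaging and for selecting the model with the largest marginal likelihood differ by at most $\frac1n\ln J$. Proposition~\ref{prop:barriers} shows that the predictive distribution of the selected model needs the full gap $\gamma$. The best guarantees of this form for averaging and for selection thus differ by a constant, which is about $3\gamma/4$ for small $s$ and $c$.

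\paragraph{The cost of misspecification.}
For a fixed distribution $\rho$ with $\rho[|L|]<\infty$, the Donsker--Varadhan inequality gives $\E F_{n+1}\le\rho[L]+\KL(\rho\|\pi)/(n+1)$. Therefore
\begin{equation}\label{eq:oracle}
\E R_n\ \le\ \rho[L]+\frac{\KL(\rho\|\pi)}{n+1}+G(s,c).
\end{equation}
Taking $\rho$ to be the prior conditioned on suitable level sets of $L$, we get $\limsup_n\E R_n\le L^*+G(s,c)$, where $L^*$ is the essential infimum of $L$ under $\pi$. The lower bounds of the next section apply to this statement as well.

\section{Random Energy Models}\label{sec:rem}

Our examples are built on Derrida's random energy model~\cite{derrida}, in which different parameters have independent losses. We may specify the loss directly, because every real-valued loss is a negative log-likelihood. To see this, regard the example as the input $x$, let $y=0$ almost surely, and let $p(\cdot|x,\theta)$ be the centered normal density whose value at $0$ is $e^{-\ell(\theta,x)}$.

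\paragraph{The model.}
Let $V$ be a centered, nonconstant random variable whose cumulant generating function $\psi$ is finite at some $\lambda_0>1$. An example is a sequence $z=(V_j)_{j\ge1}$ of independent copies of $V$, and $\ell(j,z)=-V_j$. Every parameter has risk $0$. Put $T_{j,n}=-n\Lh_n(j)$. For $\beta\in(0,1]$, define
\[
I=\beta\psi'(\beta)-\psi(\beta)>0,\qquad A=\psi'(\beta)-I>0,\qquad M_n=\lceil e^{nI}\rceil .
\]
An \emph{$n$-block} is a set of $M_n$ parameters with the uniform prior.

\begin{lem}\label{lem:block}
For an $n$-block, the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] $\frac1n\max_jT_{j,n}\ge\psi'(\beta)-o(1)$ and $\frac1n\ln Z_n\ge A-o(1)$, both in probability and in expectation.
\item[(ii)] For all $k\ge n$, $\ \E Z_k^\beta\le M_n^{1-\beta}e^{k\psi(\beta)}\le2\exp\big(\beta nA+(k-n)\psi(\beta)\big)$.
\item[(iii)] For fixed $\epsilon>0$ and $k=\lfloor(1+\epsilon)n\rfloor$, $\ \max_{n\le i<k}\E R_i\ge-\psi(\beta)/\beta-o(1)$.
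\end{itemize}
\end{lem}

\begin{proof}
(i) Let $0<x<\psi'(\beta)$, and let $\psi^*$ be the Legendre transform of $\psi$. Cram\'er's theorem~\cite[Theorem~2.2.3]{dembo} gives
\[
\liminf_n\tfrac1n\ln\Pr(T_{1,n}>nx)\ge-\inf_{y>x}\psi^*(y).
\]
The right side exceeds $-I$, since $\psi^*$ is convex, vanishes at $0$, and equals $I$ at $\psi'(\beta)$. By independence, $\Pr(\max_jT_{j,n}>nx)\to1$. The negative part of $\max_jT_{j,n}$ has expectation at most $\E|T_{1,n}|=o(n)$. Finally, $\ln Z_n\ge\max_jT_{j,n}-\ln M_n$.

(ii) Use $(\sum_ja_j)^\beta\le\sum_ja_j^\beta$, the bound $M_n\le2e^{nI}$, and the identity $(1-\beta)I+\psi(\beta)=\beta A$.

(iii) By (ii) and Jensen's inequality, $\E\ln Z_k\le nA+(k-n)\psi(\beta)/\beta+o(n)$. Combine this with (i) and with $\sum_{i=n}^{k-1}\E R_i=\E\ln Z_n-\E\ln Z_k$.
\end{proof}

\paragraph{Lower bounds on the gap.}
Combining blocks of increasing sizes gives a single problem on which the gap recurs infinitely often.

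\begin{thm}\label{thm:lower}
Let $\beta\in(0,1)$, $\eta>0$ and
\[
\Gamma(\beta)=(1-\beta)\Big(\psi'(\beta)-\frac{\psi(\beta)}\beta\Big).
\]
There are a countable model, a prior with full support, and a data distribution such that each $V_\theta$ is either zero or distributed as $V$, and
\[
\limsup_n\,(\E R_n-\E F_{n+1})\ \ge\ \limsup_n\E R_n-L^*\ \ge\ \Gamma(\beta)-\eta .
\]
\end{thm}

\begin{proof}
Fix $\epsilon\in(0,1)$ and let $n_r=r!$. For each $r\ge1$, take an $n_r$-block, disjoint from the others, with prior mass $p_r=2^{-r-1}e^{-2n_{r-1}\psi(1)}$. Give the remaining mass, at least $\frac12$, to one parameter with constant loss $L^*=-A/(1+\epsilon)$. Then $F_n\le L^*+\frac1n\ln2$ for all $n$, which proves the first inequality.

Now let $n=n_r$ and $k=\lfloor(1+\epsilon)n\rfloor$. Since $\ln(1/p_r)=o(n)$, Lemma~\ref{lem:block}(i) gives $\E\ln Z_n\ge nA-o(n)$.

Split $Z_k$ into three parts. The constant parameter contributes at most $e^{nA}$. The blocks after the $r$-th have total mass at most $e^{-2n\psi(1)}$, so their contribution has mean at most $1$. Each of the first $r$ blocks has at most $M_n$ elements, so its contribution has $\beta$-th moment at most $M_n^{1-\beta}e^{k\psi(\beta)}$. Thus
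\[
\E Z_k^\beta\le(2r+2)\exp\big(\beta nA+(k-n)\psi(\beta)\big).
\]
As in Lemma~\ref{lem:block}(iii), it follows that $\limsup_i\E R_i\ge-\psi(\beta)/\beta$. Since $A-\psi(\beta)/\beta=\Gamma(\beta)$, it remains to take $\epsilon$ small.
\end{proof}

To get the lower bound of Theorem~\ref{thm:gap}(a), choose $V$ with equality in~\eqref{eq:subgamma}. For $c=0$, it is Gaussian. For $c>0$, it is a centered compound Poisson variable with rate $s^2/(2c^2)$ and exponential jumps of mean $c$. Then
\[
\Gamma(\beta)=\frac{s^2\beta(1-\beta)}{2(1-c\beta)^2},\qquad\Gamma\Big(\frac1{2-c}\Big)=\frac{s^2}{8(1-c)}=\frac\gamma4 .
\]
The lower bound for the limit in Theorem~\ref{thm:gap}(b) comes from a two-valued $V$; see Appendix~\ref{app:lambert}.

For bounded losses, take $V=\pm B/2$ with equal probabilities. All losses in Theorem~\ref{thm:lower} then lie in $[-B/2,B/2]$, and
\[
\Gamma(\tfrac12)=\tfrac B4\tanh\tfrac B4-\ln\cosh\tfrac B4=\tfrac{B^2}{32}\big(1-O(B^2)\big).
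\]
So the constant $\frac1{32}$ in Corollary~\ref{cor:bounded} is optimal.

The factor $\frac12$ in Corollary~\ref{cor:tuned} is optimal too. Take an $n$-block with $V\sim\mathcal N(0,s^2)$ and $\beta<\frac12$. As $\E\max_jT_{j,i}$ is nondecreasing in $i$, Lemma~\ref{lem:block} provides $i\in[n,(1+\epsilon)n)$ with
\[
\E R_i-\E\min_j\Lh_{i+1}(j)\ \ge\ \frac{s^2\beta}{1+\epsilon}-\frac{s^2\beta}2-o(1),
\qquad\text{while}\quad s\sqrt{\frac{2\ln M_n}n}\to s^2\beta .
\]

\paragraph{Where the original gap is optimal.}
The next result explains why we study the predictive risk in expectation.

\begin{prop}\label{prop:barriers}
Let $s>0$, $0\le c<1$ and $\eta>0$. There are $(s,c)$-sub-gamma problems, depending on $n$, with the following properties.
\begin{itemize}
\item[(i)] For all large $n$, $\E\rho_n[L]\ge\E F_n+\gamma-\eta$.
\item[(ii)] For all large $n$, there are $J$ models, each with predictive risk at least $\E\min_jF_{n,j}+\frac1n\ln J+\gamma-\eta$.
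\item[(iii)] If $c=0$, there is $\delta>0$ such that $\Pr(R_n\ge F_n+\gamma-\eta)\ge\delta$ for infinitely many $n$.
\end{itemize}
\end{prop}

\begin{proof}
Take $V$ with equality in~\eqref{eq:subgamma}, and an $n$-block with $\beta=1$. Then $A=\gamma$, and all parameters have risk $0$. Lemma~\ref{lem:block}(i) gives (i). It also gives (ii), on regarding each parameter as a model. Part (iii) is proved in Appendix~\ref{app:probability}.
\end{proof}

On the problems of part (i), every valid bound on the expected Gibbs risk is at least $\E F_n+\gamma-\eta$, whatever temperature or divergence it uses. Theorem~\ref{thm:gap} therefore cannot be deduced from such a bound by Jensen's inequality.

The same construction shows why~\eqref{eq:subgamma} must hold for each $\theta$. Give mass $\epsilon$ to an $n$-block with $V=\pm a$ and $\beta=1$, and the rest to a parameter with zero loss. The moment generating function averaged over the prior is $1+\epsilon(\cosh\lambda a-1)$. Comparing power series shows that it is at most $e^{\lambda^2s^2/2}$ for all $\lambda$, once $\epsilon=\epsilon(a,s)$ is small enough. Yet the Gibbs risk is $0$ and $F_n\le-\ln\cosh a+o(1)$ in probability, where $a$ is arbitrary.

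\section{Conclusion}

The marginal likelihood gives a stronger guarantee for Bayesian averaging than for a draw from the posterior. For every sub-gamma class, the gap of~\cite{germain} can be strictly reduced for the expected predictive risk. The optimal reduction is a factor of four for small fluctuations, and it is described by Lambert's function as $c\to1$. In these regimes, the same constants give the largest asymptotic excess log-loss that Bayesian prediction can suffer under misspecification.

We have not determined $G(s,c)$ for intermediate values of $s$ and $c$. Theorem~\ref{thm:gap} places it in $[\gamma/4,\gamma)$, and Theorems~\ref{thm:general} and~\ref{thm:lower} provide upper and lower bounds that can be optimized further.

\appendix
\section{Supplementary Material}

\subsection{Related Work}\label{app:related}

\paragraph{Zhang~\cite{zhang}; Germain et al.~\cite{germain}; Shalaeva et al.~\cite{shalaeva}.}
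Zhang gives information-theoretic bounds for randomized estimators with unbounded losses. Germain et al.\ give the explicit marginal likelihood bound that we improve. Shalaeva et al.\ obtain convergent bounds for linear regression by changing the temperature, which removes the exact link with the marginal likelihood.

\paragraph{Casado et al.~\cite{casado}; Rodr\'iguez-G\'alvez et al.~\cite{rodriguez}; Hellstr\"om and Guedj~\cite{hellstrom}.}
These papers bound the Gibbs risk through the Cram\'er transform of the loss. Their bounds hold with high probability and for arbitrary posteriors, which ours do not. In exchange, we use the form of the Bayesian posterior to go below the Gibbs risk.

\paragraph{Masegosa~\cite{masegosa}; Morningstar et al.~\cite{morningstar}.}
Second-order and multi-sample PAC-Bayesian bounds also target the predictive risk under misspecification. They modify the empirical criterion and lead to non-Bayesian posteriors. They are not bounds in terms of the marginal likelihood.

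\paragraph{Barron~\cite{barron}.}
Summing~\eqref{eq:chain} gives the classical identity $\E F_n=\frac1n\sum_{i<n}\E R_i$. The average of the first $n$ predictive distributions therefore satisfies a marginal likelihood bound with no gap. Our subject is the predictive distribution at the given sample size, for which Theorem~\ref{thm:lower} shows that a gap is necessary.

\paragraph{Watanabe~\cite{watanabe}.}
For a fixed parametric model, under analytic regularity conditions, Watanabe's equations of state place the expected predictive risk halfway between the Gibbs training loss and the Gibbs risk, up to $o(1/n)$. The slope $h'(0)=\frac12$ is a finite-sample counterpart of this relation that holds for all priors.

\paragraph{Aminian et al.~\cite{aminian}; H{\o}gsgaard et al.~\cite{hogsgaard}.}
The first paper expresses the expected generalization error of the Gibbs algorithm as a symmetrized Kullback--Leibler information. The second shows that exponential weights are optimal in expectation for aggregation with squared loss, at a sufficiently high constant temperature. Here the temperature is fixed by Bayes' rule. The exchange of a test example with a training example in~\eqref{eq:sym} is the standard leave-one-out argument, applied to the auxiliary distribution $\rt$.

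\paragraph{Other references.}
The first-moment and fractional-moment estimates in Lemma~\ref{lem:block} are standard for the random energy model~\cite{bovier,derrida}. Priors made of increasingly large blocks appear in the inconsistency example of Barron, Schervish and Wasserman~\cite{bsw}. Gr\"unwald and Langford~\cite{gl} use many independent classifiers to prove Bayesian inconsistency under misspecification for the classification error. Zhu, Ohannessian and Srebro~\cite{zhu} quantify this kind of overfitting. Theorem~\ref{thm:lower} concerns the log-loss of the predictive distribution.

\subsection{Integrability in Theorem~\ref{thm:general}}\label{app:integrability}

Suppose first that $L$ is bounded. Then $m$ is bounded, and so are $K$, $\E_z|v|$ and $\E_ze^{v+\epsilon v_+}$, where $\epsilon=\lambda_0-1$. In particular, $\rho_n[|v_N|]$ is integrable. So is $w$, since $\rho_n[v_N]\le w\le\rho_n[e^{v_N}]$.

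The association inequality gives $\rt[(v_N)_-]\le\rho_n[(v_N)_-]$. Jensen's inequality gives
\[
\epsilon\,\rt[(v_N)_+]\ \le\ \ln\rho_n\big[e^{v_N+\epsilon(v_N)_+}\big]-w .
\]
Hence $\rt[|v_N|]$ is integrable and, by symmetry, so is each $\rt[|v_i|]$. The growth condition in Definition~\ref{def:adm} and the integrability of $\ln Z_N$ cover the remaining terms.

For general $L$, apply the theorem to $\pi$ conditioned on $\Theta_k=\{|L|\le k\}$. By~\eqref{eq:chain} and the identity
\[
(\alpha-1)D_\alpha(\rho_N\|\pi)=\ln\pi\big[e^{-\alpha N\Lh_N}\big]-\alpha\ln Z_N,
\]
the prior enters both inequalities only through $\ln\pi(\Theta_k)$ and quantities of the form $\E\ln\int_{\Theta_k}e^{-t\Lh_i}d\pi$. The former tends to $0$. By Jensen's inequality, the logarithms in the latter have integrable negative parts once $\pi(\Theta_k)>0$, so they converge by monotone convergence. If the expected R\'enyi divergence is infinite, then~\eqref{eq:mainlambda} is trivial.

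\subsection{A Moment Estimate and the Proof of Corollary~\ref{cor:tuned}}\label{app:moment}

\begin{lem}\label{lem:moment}
Let $V$ be centered and satisfy~\eqref{eq:subgamma}, with $s+c\le\frac14$. If $|t|\le s^2$, then
\[
\E\big[(V+t)_+^3e^{V+t}\big]\le Cs^2(s+c).
\]
\end{lem}

\begin{proof}
Let $\lambda=1/(2(s+c))\ge2$. Then $\lambda c\le\frac12$ and $\ln\E e^{\lambda V}\le\lambda^2s^2\le\frac14$, so $\E[e^{\lambda V}-1-\lambda V]\le2\lambda^2s^2$. For all real $y$, we have $y_+^3e^{y/2}\le C(e^y-1-y)$. Hence
\[
\E[V_+^3e^V]\ \le\ \lambda^{-3}\,\E\big[(\lambda V)_+^3e^{\lambda V/2}\big]\ \le\ Cs^2/\lambda .
\]
Conclude with $(V+t)_+^3\le4V_+^3+4s^6$, noting that $e^t$ and $\E e^V$ are at most $2$.
\end{proof}

In the setting of Corollary~\ref{cor:tuned}, write $v=V_\theta+t$, where $t=m-L$. Since $h'\ge\frac12$ and $|h(x)-x/2|\le x^2/6$, we have $|t|\le2|\E_zh(V_\theta)|\le s^2/3$. Also $|U|\le|v|$ and $U^2/2\le v^2/8+|v|^3/8$. For $\lambda\le1$, it follows that
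\[
e^{\lambda U}-1-\lambda U\ \le\ \lambda^2\Big(\frac{U^2}2+\frac{|U|^3e^{|U|}}6\Big)\ \le\ \lambda^2\Big(\frac{v^2}8+|v|^3e^{|v|}\Big).
\]
Take expectations, use $\E_zU=0$, and apply Lemma~\ref{lem:moment} to $V_\theta$ and to $-V_\theta$. This gives $\Psi(\lambda)\le\frac18\lambda^2s^2(1+C(s+c))$, as required.

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:gap}(a)}\label{app:quarter}

If $s+c>\frac14$, the claim follows from $G(s,c)\le\gamma$, provided $C\ge12$. Assume $s+c\le\frac14$, and let $\chi=\chi_{1/6}$. For $x\ge0$,
\[
0\le\chi(x)\le\min\Big\{\frac{x^2}2,\frac x2\Big\},\qquad 0\le-\chi(-x)\le\min\Big\{\frac{x^2}{10},\frac x2\Big\}.
\]
With $v_-=\max\{-v,0\}$, set
\[
\phi=\frac v2-\chi(v)_+,\qquad\zeta=\min\Big\{\frac{v_-^3}{8(6+v_-)},\frac{v_-}2\Big\},\qquad\mu(w)=1+\frac w2-\chi(w).
\]

\paragraph{Condition (A).}
The left side of (A) is~\eqref{eq:lhs} with $k=\chi(v)_+$. If $d\ge0$, it is nonpositive by~\eqref{eq:increment}. If $d<0$, it is at most
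\[
(1-e^d)\big(\chi(v)_+-\chi(w)\big),
\]
which is nonpositive when $w\ge0$.

The remaining case is $v<w<0$. Write $v=-x$ and $d=-rx$, with $x>0$ and $r\in(0,1)$. The last display equals $(1-e^{-rx})\,|\chi(-(1-r)x)|$, which is at most $x/2$. For $x\ge8$, we have $\zeta=x/2$, and (A) follows. For $x<8$, we also need the bound $x^3/(8(6+x))$. By~\eqref{eq:xi}, $1-e^{-rx}\le rx/(1+rx/2)$, so it suffices to show
\[
\frac{rx}{1+rx/2}\cdot\frac{(1-r)^2x^2}{10}\le\frac{x^3}{8(6+x)},
\quad\text{that is,}\quad
\tfrac{24}5r(1-r)^2+xr\big(\tfrac45(1-r)^2-\tfrac12\big)\le1 .
\]
The first term is at most $\frac{24}5\cdot\frac4{27}=\frac{32}{45}$. Since $(1-r)^2\le1-r$, the second is at most $xr(\frac3{10}-\frac45r)\le8\cdot\frac9{320}=\frac9{40}$. Their sum is less than $1$.

\paragraph{Condition (B).}
Let $f(v)=v-\phi-\zeta=\frac v2+\chi(v)_+-\zeta$. The function $f(v)-v/2$ is continuous and nondecreasing, with absolute value at most $v^2/2$. So $t\mapsto\E_zf(V_\theta+t)$ is continuous, increases at rate at least $\frac12$, and has absolute value at most $s^2/2$ at $t=0$. It has a unique zero $t(\theta)$, which is measurable in $\theta$ and satisfies $|t(\theta)|\le s^2$. Set $m=L+t$.

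\paragraph{The gap.}
By (B), $\ln\E_ze^U\le\E_z[e^U-1]=\E_z[e^U-1-U+\zeta]$. We claim that
\begin{equation}\label{eq:pointwise}
e^U-1-U+\zeta\ \le\ \frac{v^2}8+v_+^3e^v .
\end{equation}
For $y\ge0$, we have $(1+y/3)(e^{-y}-1+y)\le y^2/2$. Indeed, the difference of the two sides vanishes at $0$ together with its derivative, and its second derivative is $\frac13((1+y)e^{-y}-1)\le0$. If $v=-x\le0$, then $U=-x/2$, and the left side of~\eqref{eq:pointwise} is at most
\[
\frac{6x^2}{8(6+x)}+\frac{x^3}{8(6+x)}=\frac{x^2}8 .
\]
If $v>0$, then $\zeta=0$ and $0\le U\le\min\{v,\frac v2+\frac{v^2}2\}$. The left side is then at most
\[
\frac{U^2}2+\frac{v^3e^v}6\ \le\ \frac{v^2}8+\frac{3v^3}8+\frac{v^3e^v}6 .
\]
This proves~\eqref{eq:pointwise}. By Lemma~\ref{lem:moment},
\[
\Psi(1)\ \le\ \frac{s^2+s^4}8+Cs^2(s+c).
\]
Since $s^2/8\le\gamma/4$, Theorem~\ref{thm:general} completes the proof.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:gap}(b)}\label{app:lambert}

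Fix $\gamma$, so that the right side of~\eqref{eq:subgamma} is $\lambda^2\gamma(1-c)/(1-c\lambda)$. Fix $\gamma'\in(0,\gamma)$, and put
\[
H=e^{\gamma'}-1,\qquad\tau=\frac{\gamma'(1+H)}H,\qquad a=\frac{\tau c}{1-c},\qquad q=He^{-a}.
\]
As $c\to1$, we have $a\to\infty$ and $q\to0$. Let $V=a(X-q)$, where $X$ is Bernoulli with mean $q$. Then $\psi(\lambda)=\ln(1+q(e^{\lambda a}-1))-\lambda qa$.

We first check~\eqref{eq:subgamma}. By~\eqref{eq:softplus}, the function $t\mapsto1/\ln(1+He^t)$ is convex. It lies above its tangent at $0$, which is $(1-t/\tau)/\gamma'$. Taking $t=(\lambda-1)a$ gives, for $0<\lambda<1/c$,
\[
\psi(\lambda)\ \le\ \ln\big(1+He^{(\lambda-1)a}\big)\ \le\ \frac{\gamma'(1-c)}{1-c\lambda}.
\]
This proves~\eqref{eq:subgamma} for $\lambda\ge\lambda_1:=\sqrt{\gamma'/\gamma}$. For $\lambda\le\lambda_1<1$,
\[
\psi(\lambda)\ \le\ q(e^{\lambda a}-1-\lambda a)\ \le\ \tfrac12\lambda^2Ha^2e^{-(1-\lambda_1)a},
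\]
which is at most $\lambda^2\gamma(1-c)$ once $c$ is close enough to $1$.

Now let $\omega=W(H/e)$ and $\beta=1-(1+\omega)/a$. Then $qe^{\beta a}=\omega$. As $c\to1$, we have $\psi'(\beta)/a\to\omega/(1+\omega)$, while $\psi(\beta)$ stays bounded. Hence $\Gamma(\beta)\to\omega$. Theorem~\ref{thm:lower} gives $\liminf_{c\to1}G(s,c)\ge W((e^{\gamma'}-1)/e)$. Finally, let $\gamma'\uparrow\gamma$. The matching upper bound holds because $s^2=2\gamma(1-c)\to0$.

\subsection{Proof of Proposition~\ref{prop:barriers}(iii)}\label{app:probability}

We use the following classical fact~\cite{ruelle}, \cite[Chapter~9]{bovier}. Let $X_1,\dots,X_{2^k}$ be independent standard normal variables, and let $b>\sqrt{2\ln2}$. As $k\to\infty$, the ordered normalized weights proportional to $e^{b\sqrt kX_j}$ converge in law to the Poisson--Dirichlet distribution with parameter $\beta=\sqrt{2\ln2}/b$. This is the law of the ordered normalized points of a Poisson process on $(0,\infty)$ with intensity $x^{-1-\beta}dx$. For every $\epsilon>0$, its largest weight exceeds $1-\epsilon$ with positive probability.

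Take $V\sim\mathcal N(0,s^2)$, and let $n,k\to\infty$ with a fixed rational ratio. Put $b=s\sqrt{n/k}$, and choose the ratio so that $\beta<1$ is close to $1$. Then $e^{nI}=2^k$, and the posterior weights of an $n$-block are the weights above. By Lemma~\ref{lem:block}(i),
\[
F_n\le-s^2(\beta-\beta^2/2)+o(1)\quad\text{in probability}.
\]
With probability bounded away from zero, one parameter has posterior weight at least $1-\epsilon$. On that event, condition on its loss at the fresh example and apply Jensen's inequality to the other losses. This gives
\[
R_n\ge-\E\ln\big(e^V+\epsilon\,e^{s^2/2}\big).
\]
The right side tends to $0$ as $\epsilon\to0$, and $s^2(\beta-\beta^2/2)\to\gamma$ as $\beta\to1$. The claim follows.

\begin{thebibliography}{99}\small
\bibitem{aminian} G.~Aminian, Y.~Bu, L.~Toni, M.~Rodrigues and G.~Wornell. An exact characterization of the generalization error for the Gibbs algorithm. \emph{NeurIPS}, 2021.
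\bibitem{barron} A.~R. Barron. Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}. Springer, 1987.
\bibitem{bsw} A.~Barron, M.~J. Schervish and L.~Wasserman. The consistency of posterior distributions in nonparametric problems. \emph{Annals of Statistics}, 27(2):536--561, 1999.
\bibitem{bovier} A.~Bovier. \emph{Statistical Mechanics of Disordered Systems}. Cambridge University Press, 2006.
\bibitem{casado} I.~Casado, L.~A. Ortega, A.~P\'erez and A.~R. Masegosa. PAC-Bayes-Chernoff bounds for unbounded losses. \emph{NeurIPS}, 2024.
\bibitem{catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. Institute of Mathematical Statistics, 2007.
\bibitem{dembo} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Second edition, Springer, 1998.
\bibitem{derrida} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Physical Review B}, 24, 1981.
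\bibitem{germain} P.~Germain, F.~Bach, A.~Lacoste and S.~Lacoste-Julien. PAC-Bayesian theory meets Bayesian inference. \emph{NIPS}, 2016.
\bibitem{gl} P.~Gr\"unwald and J.~Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. \emph{Machine Learning}, 66, 2007.
\bibitem{hellstrom} F.~Hellstr\"om and B.~Guedj. Comparing comparators in generalization bounds. \emph{AISTATS}, 2024.
\bibitem{hogsgaard} M.~M. H{\o}gsgaard, P.~Rebeschini and T.~Wegel. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026.
\bibitem{lotfi} S.~Lotfi, P.~Izmailov, G.~Benton, M.~Goldblum and A.~G. Wilson. Bayesian model selection, the marginal likelihood, and generalization. arXiv:2202.11678, 2022.
\bibitem{masegosa} A.~R. Masegosa. Learning under model misspecification: applications to variational and ensemble methods. \emph{NeurIPS}, 2020.
\bibitem{mattei} P.-A. Mattei. A parsimonious tour of Bayesian model uncertainty. arXiv:1902.05539, 2019.
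\bibitem{morningstar} W.~R. Morningstar, A.~A. Alemi and J.~V. Dillon. PAC$^m$-Bayes: narrowing the empirical risk gap in the misspecified Bayesian regime. \emph{AISTATS}, 2022.
\bibitem{rodriguez} B.~Rodr\'iguez-G\'alvez, R.~Thobaben and M.~Skoglund. More PAC-Bayes bounds: from bounded losses, to losses with general tail behaviors, to anytime validity. \emph{JMLR}, 25, 2024.
\bibitem{ruelle} D.~Ruelle. A mathematical reformulation of Derrida's REM and GREM. \emph{Communications in Mathematical Physics}, 108, 1987.
\bibitem{shalaeva} V.~Shalaeva, A.~Fakhrizadeh Esfahani, P.~Germain and M.~Petreczky. Improved PAC-Bayesian bounds for linear regression. \emph{AAAI}, 2020.
\bibitem{watanabe} S.~Watanabe. Equations of states in singular statistical estimation. \emph{Neural Networks}, 23, 2010.
\bibitem{zhang} T.~Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 52, 2006.
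\bibitem{zhu} X.~Zhu, M.~I. Ohannessian and N.~Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.
\end{thebibliography}

\end{document}
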